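# A Safeguarded Constraint-Reduced MPC Algorithm for Convex Quadratic Programming, with Global and Quadratic Convergence on Degenerate Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laiu and Tits proved that their constraint-reduced Mehrotra predictor–corrector (MPC) algorithm converges when the solution set is bounded and the active constraints are linearly independent at every stationary point. They suggested that the latter assumption is unnecessary. We show that it cannot simply be dropped: for every parameter setting that enables the corrector, there is a linear program in three variables on which the algorithm converges to a non-optimal vertex from an open set of starting points. We then add a safeguard that requires no extra linear solve and removes both assumptions. On every solvable, strictly feasible convex quadratic program, and for the same class of constraint-selection rules, the primal iterates converge to a single solution. If a strictly complementary solution exists and the working sets eventually contain the constraints active at the limit, the primal–dual iterates converge q-quadratically, with no uniqueness assumption. With the selection rule of Laiu and Tits, this covers every solvable, strictly feasible linear program.

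## 1 Introduction

We study the convex quadratic program (CQP)

$$\min_{x\in\mathbb R^n}\ f(x):=\tfrac12x^THx+c^Tx\quad\text{subject to}\quad Ax\ge b,\tag{P}$$

where $H\succeq0$, $A\in\mathbb R^{m\times n}$ and $m\ge1$. With slack vector $s:=Ax-b$, its optimality conditions are

$$\nabla f(x)=A^T\lambda,\qquad s^T\lambda=0,\qquad s\ge0,\quad\lambda\ge0.\tag{1}$$

When $m\gg n$ and $A$ is dense, an interior-point iteration spends most of its time assembling the normal matrix. Constraint reduction lowers this cost by assembling the matrix from a *working set* of constraints only. Primal–dual methods of this kind were developed for linear optimization in [18, 21, 22] and for CQP in [2]. Laiu and Tits [3] built a regularized version of Mehrotra's method [6], called CR-MPC, whose working sets need only satisfy a mild condition.

Their global convergence theorem assumes that the solution set is bounded and that the active constraint gradients are linearly independent at every stationary point, hence at every vertex. Their quadratic rate also assumes a unique, strictly complementary primal–dual solution, with multipliers below a preset cap. The independence assumption persists in their sequel [4], and both papers suggest, on numerical evidence, that it can be dropped.

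Degeneracy has been handled in other settings. Without constraint reduction, superlinear and quadratic rates are known for primal–dual affine scaling with non-unique solutions [8, 11]. The constraint-reduced path-following methods of Park and O'Leary [10] and Park [9] for semidefinite optimization have polynomial complexity, and the second has a superlinear rate. Those methods prescribe their own reduction criteria, so their analysis does not cover the working sets allowed in [3]. We know of no convergence theorem for that class of working sets on general degenerate problems.

This paper proves the following.

- After an $O(m+n)$ safeguard is added to each iteration, global convergence requires only that (P) be strictly feasible and solvable. The primal sequence has finite length (Theorem 1).
- The quadratic rate holds from every starting point without linear independence, primal or dual uniqueness, or a bound on the multipliers (Theorem 2 and Corollary 1).
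- For the *unmodified* algorithm, the primal sequence always converges when (P) is solvable. Linear independence at its limit alone implies optimality (Theorem 3).
- Without linear independence, the unmodified algorithm can converge to a non-optimal point (Theorem 4). Thus some modification is necessary.

Several ingredients come from earlier work. Replacing a poor Mehrotra step by a safer one follows Salahi, Peng and Terlaky [12]. Affine-scaling steps with a controlled loss of centrality are in the spirit of Monteiro and Wright [8]. The use of error bounds to prove convergence of affine-scaling iterates goes back to [15, 19, 20]. Mascarenhas [5] found a non-optimal limit for long-step affine scaling, a method with no dual iterate or corrector. In our example the corrector drives the failure.

Section 2 states the algorithms and results, Section 3 gives the example, and Section 4 concludes. The convergence proofs are in the appendices.

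Norms are Euclidean. We write $a_i^T$ for row $i$ of $A$, $\mathcal A(x):=\{i:a_i^Tx=b_i\}$, $z:=(x,\lambda)$, and $\mathcal F^*$ for the solution set of (1). An index set used as a subscript selects rows or components. The vectors $[y]_+$ and $[y]_-$ have components $\max\{y_i,0\}$ and $\min\{y_i,0\}$. We call $z$ *interior* if $s>0$ and $\lambda>0$. For $s,\lambda\ge0$, set

$$v(z):=\nabla f(x)-A^T\lambda,\qquad E(z):=\|(v(z),\min\{s,\lambda\})\|,\qquad G(z):=\|v(z)\|+s^T\lambda,$$

with the minimum taken componentwise. Values at the $k$th iterate are denoted $E_k$, $G_k$, and so on.

## 2 A Safeguarded, Constraint-Reduced MPC Iteration

### 2.1 The Algorithm of Laiu and Tits

The parameters are $\varepsilon\ge0$, $\tau\in[0,1)$, $\omega,\varkappa\in(0,1)$, $\nu\ge2$, $0<\underline\lambda<\lambda^{\max}$, $\bar E>0$, and $R\succeq0$ with $H+R\succ0$. The starting point is any interior $z$, with $\tilde\lambda:=\lambda$.

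**Iteration CR-MPC** [3].

**Step 1.** Stop if $\nabla f(x)=0$ or $\min\{E(x,\lambda),E(x,[\tilde\lambda]_+)\}<\varepsilon$.

**Step 2.** Choose $Q\subseteq\{1,\dots,m\}$. With $d_i:=\lambda_i/s_i$, set
$$\varrho:=\min\{1,E(z)/\bar E\},\qquad W:=H+\varrho R,\qquad M:=W+\sum_{i\in Q}d_ia_ia_i^T.$$

**Step 3.** Solve $M\Delta x^a=-\nabla f(x)$ and set $\Delta s^a:=A\Delta x^a$. Set $y_i:=-d_i\Delta s^a_i$ for $i\in Q$, $y_i:=0$ otherwise, and $\Delta\lambda^a:=y-\lambda$.

**Step 4.** Let $\alpha^a$ be the largest $\alpha\in[0,1]$ with $s+\alpha\Delta s^a\ge0$ and $\lambda_Q+\alpha\Delta\lambda_Q^a\ge0$. Set $\sigma:=(1-\alpha^a)^3$ and $\mu:=s_Q^T\lambda_Q/|Q|$, with $\mu:=0$ if $Q=\emptyset$. Solve
$$M\Delta x^c=A_Q^Tg,\qquad g_i:=(\sigma\mu-\Delta s_i^a\Delta\lambda_i^a)/s_i\quad(i\in Q).$$

**Step 5.** Let $\gamma_1$ be the largest $\gamma\in[0,1]$ such that
$$f(x)-f(x+\Delta x^a+\gamma\Delta x^c)\ge\omega\,\big(f(x)-f(x+\Delta x^a)\big).$$
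Set $\gamma:=0$ if $Q=\emptyset$, and otherwise
$$\gamma:=\min\Big\{\gamma_1,\ \frac{\tau\|\Delta x^a\|}{\|\Delta x^c\|},\ \frac{\tau\|\Delta x^a\|}{\sigma\mu}\Big\}.\tag{2}$$
Set $\Delta x:=\Delta x^a+\gamma\Delta x^c$ and $\Delta s:=A\Delta x$. Set $\tilde\lambda_i^+:=-d_i\Delta s_i+\gamma g_i$ for $i\in Q$, $\tilde\lambda_i^+:=0$ otherwise, and $\Delta\lambda:=\tilde\lambda^+-\lambda$.

**Step 6.** Let $\bar\alpha_p:=\sup\{\alpha:s+\alpha\Delta s\ge0\}$ and $\bar\alpha_d:=\sup\{\alpha:\lambda_Q+\alpha\Delta\lambda_Q\ge0\}$. Set
$$\alpha_j:=\min\{1,\max\{\varkappa\bar\alpha_j,\ \bar\alpha_j-\|\Delta x\|\}\},\qquad j\in\{p,d\}.$$

**Step 7.** Set $x^+:=x+\alpha_p\Delta x$, $\chi:=\|\Delta x^a\|^\nu+\|[y]_-\|^\nu$, and
$$\lambda_i^+:=\max\{\min\{\breve\lambda_i,\lambda^{\max}\},\ \min\{\chi,\underline\lambda\}\}.$$
Here $\breve\lambda_i:=\lambda_i+\alpha_d\Delta\lambda_i$ for $i\in Q$. For $i\notin Q$, $\breve\lambda_i:=\mu^+/s_i^+$, where $\mu^+$ is computed as in Step 4 from $s_Q^+$ and $\lambda_Q^+$.

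In (2), a zero denominator gives $+\infty$. (In [3], $\gamma$ is set to $1$ when $\Delta x^c=0$. Our convention ensures the bound $\gamma\sigma\mu\le\tau\|\Delta x^a\|$, which the proofs there also use. The case does not occur in Section 3.) Since

$$0<(1-\tau)\|\Delta x^a\|\le\|\Delta x\|\le2\|\Delta x^a\|,\tag{3}$$

the point $z^+$ is interior.

### 2.2 A Safeguarded Algorithm

Fix any $K>1$ and write $u_i:=\Delta s_i^a/s_i$.

**Iteration SCR-MPC.** Perform Steps 1–7, followed by:

**Step 8.** *Accept* $z^+$ and $\tilde\lambda^+$ if all of the following hold:

- (a) $\min\{\alpha_p,\alpha_d\}\ge1/K$;
- (b) $\chi\le K\|\Delta x^a\|$, and $\breve\lambda_i\le\lambda^{\max}$ for all $i\in Q$;
- (c) $Ks_i\lambda_i\ge G(z)^{6/5}$ for all $i\in Q$.

Otherwise replace them by the *fallback step*
$$z^+:=z+\alpha(\Delta x^a,\Delta\lambda^a),\qquad\tilde\lambda^+:=y,\qquad\alpha:=\frac1{1+11\xi},$$
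where
$$\xi:=\max\Big\{\|\Delta x^a\|,\ \max_{i\in Q}|u_i(1+u_i)|,\ \max_{i\notin Q}|u_i|\Big\}.$$

Empty maxima are zero. Step 8 costs $O(m+n)$ operations, since $v(z)$ is available from Step 1. The parameter $K$ may be as large as desired. Lemma 2 below shows that the fallback point is interior.

### 2.3 A Class of Constraint-Selection Rules

We use the condition introduced in [3].

**Condition CSR.** (i) If $\{z^k\}$ is bounded away from $\mathcal F^*$ and $x^k\to x'$ along a subsequence, then eventually $\mathcal A(x')\subseteq Q_k$ along that subsequence. (ii) If $\mathcal F^*$ consists of one strictly complementary point $(x^*,\lambda^*)$ and $x^k\to x^*$, then eventually $\mathcal A(x^*)\subseteq Q_k$.

Part (ii) says nothing when solutions are not unique. As $\{x^k\}$ will always have a limit $x^*$, we use its conclusion directly:

$$\mathcal A(x^*)\subseteq Q_k\quad\text{for all large }k.\tag{4}$$

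Any rule that keeps all constraints with slack below a fixed positive threshold satisfies (4). Section 2.5 treats a rule whose threshold tends to zero.

### 2.4 Convergence Properties

**Assumption 1.** (P) is strictly feasible and has a solution.

**Assumption 2.** Some solution of (1) is strictly complementary, that is, has $s+\lambda>0$.

When $H=0$, Assumption 2 follows from Assumption 1 by the Goldman–Tucker theorem. Statements about infinite sequences refer to runs with $\varepsilon=0$ that do not stop. A run that stops with $\nabla f(x)=0$ has found a solution.

**Theorem 1.** *Under Assumption 1, Algorithm SCR-MPC has the following properties.*

1. *For arbitrary working sets, $\{\lambda^k\}$ is bounded and $\sum_k\|x^{k+1}-x^k\|<\infty$. In particular, $\{x^k\}$ has a limit $x^*$.*
2. *If Condition CSR(i) holds, then $x^*$ solves (P) and $\liminf E_k=0$. Hence the algorithm stops after finitely many iterations for every $\varepsilon>0$.*
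3. *If (4) holds, then $G_k\to0$, and every limit point of $\{z^k\}$ lies in $\mathcal F^*$.*

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and a run of Algorithm SCR-MPC satisfies (4). Then $\{z^k\}$ converges to a strictly complementary $z^*=(x^*,\lambda^*)\in\mathcal F^*$, $\tilde\lambda^k\to\lambda^*$, and for some $C$,*
$$\|z^{k+1}-z^*\|\le C\|z^k-z^*\|^2\qquad\text{for all large }k.$$
*If also $\mathcal A(x^*)\ne\emptyset$ and $\|\lambda^*\|_\infty<\lambda^{\max}$, only finitely many fallback steps occur.*

Under the hypotheses of [3, Corollary 1], Condition CSR(ii) supplies (4), so that setting is a special case. The next two results concern the original algorithm.

**Theorem 3.** *Under Assumption 1, conclusion 1 of Theorem 1 also holds for Algorithm CR-MPC. If Condition CSR(i) holds and $A_{\mathcal A(x^*)}$ has full row rank, then $x^*$ solves (P) and the algorithm stops after finitely many iterations for every $\varepsilon>0$.*

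**Theorem 4.** *Fix any parameters of Algorithm CR-MPC for $n=3$ with $\tau>0$ and $R\succ0$. There are a linear program, whose feasible set is a tetrahedron, and a nonempty open set of interior starting points, from which the algorithm with $Q_k=\{1,\dots,m\}$ converges to a non-optimal vertex. For small enough $\varepsilon>0$ such a run never stops. The same holds for Rule R below with $\bar\delta\ge1$.*

Theorems 1 and 3 are proved in Appendix A, Theorem 2 in Appendix B, and Theorem 4 in Section 3.

### 2.5 The Constraint-Selection Rule of Laiu and Tits

**Rule R** [3]. Fix $\bar\delta>0$ and $0<\beta<\theta<1$. Start with $\delta_0:=\bar\delta$ and $E_{\min}:=E_0$. For $k\ge1$, if $E_k\le\beta E_{\min}$, set $\delta_k:=\theta\delta_{k-1}$ and $E_{\min}:=E_k$. Otherwise set $\delta_k:=\delta_{k-1}$. Select $Q_k:=\{i:s_i^k\le\delta_k\}$.

**Proposition 1.** *Under Assumption 1, Algorithm SCR-MPC with Rule R satisfies Condition CSR. Moreover, $Q_k=\mathcal A(x^*)$ for all large $k$ in each of these cases: (a) $H=0$; (b) $\beta<\theta^4$; (c) $x^*$ has a strictly complementary multiplier.*

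*Proof.* The sequence $\{z^k\}$ is bounded. If it is bounded away from $\mathcal F^*$, then $E_k$, and hence $\delta_k$, is bounded away from zero. This gives CSR(i). By Theorem 1, $x^*$ is optimal and $\liminf E_k=0$. Thus the number $j(k)$ of threshold reductions up to iteration $k$ tends to infinity. So $\delta_k=\bar\delta\theta^{j(k)}\to0$, and eventually $Q_k\subseteq\mathcal A(x^*)$.

Let $h_k:=f(x^k)-f(x^*)$. Convexity and boundedness give
$$h_k\le\nabla f(x^k)^T(x^k-x^*)\le\|v(z^k)\|\,\|x^k-x^*\|+(s^k)^T\lambda^k\le CE_k.$$
Since $h_k$ decreases, applying this at the latest reduction gives $h_k\le C\beta^{j(k)}$.

Let $i\in\mathcal A(x^*)$. Proposition 2 in Appendix A gives $s_i^k\le Ch_k$ in case (a) and $s_i^k\le Ch_k^{1/4}$ in case (b). In case (c), with multiplier $\lambda^\circ$, we have $\lambda_i^\circ s_i^k\le\nabla f(x^*)^T(x^k-x^*)\le h_k$ and $\lambda_i^\circ>0$. In each case $s_i^k=o(\delta_k)$, so eventually $i\in Q_k$. Case (c) implies CSR(ii). ∎

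Combining this with Theorems 1 and 2 gives the following.

**Corollary 1.** *Run Algorithm SCR-MPC with Rule R from any interior point. Under Assumption 1, $\{x^k\}$ converges to a solution. The sequence $\{z^k\}$ converges q-quadratically to a strictly complementary solution, with $Q_k=\mathcal A(x^*)$ eventually, in each of these cases:*

1. *$H=0$;*
2. *Assumption 2 holds and the primal solution is unique;*
3. *Assumption 2 holds and $\beta<\theta^4$.*

## 3 A Degenerate Example

We prove Theorem 4. The centering term will be alternately strong and weak. Because the constraints are dependent, this makes the multiplier estimates oscillate, and a slack that ought to grow shrinks instead. We first construct an attracting two-cycle of a planar map, and then a linear program whose rescaled iterates follow it.

### 3.1 A Planar Map

Let $U:=9/(1-\omega)>9$. For $p=(p_1,p_2)>0$, define
$$e^a(p):=\big(-U,\,-\tfrac12p_1,\,\tfrac34p_2\big),\qquad e^c(p):=\big(1,\,1,\,1-p_2/p_1\big),$$
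$$F(p,\zeta):=\big(\tfrac12p_1+\zeta,\ \tfrac74p_2+\zeta(1-p_2/p_1)\big).$$
Thus $F(p,\zeta)-p$ consists of the last two components of $e^a(p)+\zeta e^c(p)$. Given an inner-product norm $|\cdot|_*$ on $\mathbb R^3$, set
$$Z(p):=\min\Big\{9,\ \frac{\tau|e^a(p)|_*}{\max\{\underline\lambda,|e^c(p)|_*\}}\Big\},\qquad\Psi(p):=F(p,Z(p)).$$

**Lemma 1.** *For every small $\eta>0$, the norm can be chosen so that $\Psi$ has a two-cycle $p',p''$ with $Z(p')=9$ and $Z(p'')=\eta$, and $\Psi\circ\Psi$ is a contraction near $p'$ in some norm on $\mathbb R^2$. As $\eta\to0$, $p'\to(6,28)$ and $p''\to(12,16)$.*

*Proof.* We have $F((6,28),9)=(12,16)$ and $F((12,16),0)=(6,28)$. At these two arguments, $\partial_pF$ is lower triangular with diagonals $(\frac12,\frac14)$ and $(\frac12,\frac74)$. Let $\Phi(p,\zeta):=F(F(p,9),\zeta)$. Then $\partial_p\Phi((6,28),0)$ has eigenvalues $\frac14$ and $\frac7{16}$. Choose a norm on $\mathbb R^2$ in which its operator norm is below $\frac12$. The implicit function theorem gives $p'$ with $\Phi(p',\eta)=p'$ and $p'\to(6,28)$. Put $p'':=F(p',9)$.

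As $\eta\to0$, the determinant with rows $e^a(p')$, $e^a(p'')$, $e^c(p')$ tends to
$$\det\begin{pmatrix}-U&-3&21\\-U&-6&12\\1&1&-11/3\end{pmatrix}=90-20U\ne0.$$
So these vectors form a basis whose coordinate maps are bounded uniformly in $\eta$. Declare them orthogonal, with respective lengths $10\underline\lambda/\tau$, $t$ and $\underline\lambda$. For $t\in[0,1]$, $|e^c(p'')|_*$ is continuous in $t$ and uniformly bounded. By the intermediate value theorem, some positive $t=O(\eta)$ satisfies
$$\tau t=\eta\max\{\underline\lambda,|e^c(p'')|_*\}.$$
With this choice, $Z(p'')=\eta$ and $Z\equiv9$ near $p'$.

By orthogonality, the gradient of $|e^a(p)|_*$ at $p''$ is $t$ times the gradient of the second basis coordinate of $e^a(p)$. Hence both the value and the gradient of $|e^a|_*$ at $p''$ are $O(\eta)$. The denominator in $Z$ is at least $\underline\lambda$ and is uniformly Lipschitz near $p''$. So $Z$ has Lipschitz constant $O(\eta)$ on a neighborhood of $p''$. Near $p'$ we have $\Psi(\Psi(p))=\Phi(p,Z(F(p,9)))$, which therefore has Lipschitz constant at most $\frac34$ when $\eta$ is small. ∎

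With $\bar\psi(p):=Z(p)/p_1-\frac12$, consider the two vectors

$$\big(0,\ \tfrac12,\ \bar\psi-\tfrac14,\ -\bar\psi,\ 0\big),\qquad\big(0,\ \bar\psi,\ \Psi_2(p)/p_2-1,\ \bar\psi,\ 0\big).\tag{5}$$

As $\eta\to0$, the pair $(\bar\psi,\Psi_2/p_2-1)$ tends to $(1,-\frac37)$ at $p'$ and to $(-\frac12,\frac34)$ at $p''$. Fix a small $\eta$, its norm, and a compact neighborhood $\mathcal K$ of $\{p',p''\}$ in the open positive quadrant, such that on $\mathcal K$ the first vector in (5) has entries at most $\frac45$ and the second has entries at least $-\frac35$. Finally, fix a closed ball $\mathcal D$ about $p'$ on which $\Psi\circ\Psi$ contracts, with $\mathcal D\cup\Psi(\mathcal D)\subset\operatorname{int}\mathcal K$.

### 3.2 Proof of Theorem 4

For a large integer $N$, minimize
$$f(x)=\underline\lambda\,\big(N^4x_0+\tfrac12N^3x_1-\tfrac14Nx_2\big)$$
subject to five groups of constraints:

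| Constraint | $x_0\ge0$ | $x_1\ge0$ | $x_2\ge0$ | $Nx_1+x_2\ge0$ | $1-x_0-x_1-x_2\ge0$ |
|---|---|---|---|---|---|
| Copies | $N^5$ | $N^3$ | $N$ | $N$ | $1$ |

The feasible set is a tetrahedron, and the unique solution is $(0,0,1)$. The algorithm is applied in coordinates orthonormal for $|\cdot|_*$. We compute in the coordinates $(x_0,x_1,x_2)$. In these, primal directions are measured by $|\cdot|_*$, and $R$ becomes another fixed positive definite matrix.

Consider an iteration with all constraints in $Q$, at
$$x=r\,(UN,p_1,p_2),\qquad p\in\mathcal K,\qquad\lambda=\underline\lambda\mathbf 1.$$
Below, $O(r)$ refers to fixed $N$, and $o(1)$ denotes a quantity that vanishes when first $r\to0$ and then $N\to\infty$. Both are uniform on $\mathcal K$.

*The limiting linear system.* Let $A_0$ consist of the first four groups of rows, and let $\hat S:=\operatorname{diag}(A_0x/r)$. Then
$$M=(\underline\lambda/r)\big(A_0^T\hat S^{-1}A_0+O(r)\big).$$
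Let $e=e_N^a+\zeta e_N^c$ be the solution of $A_0^T\hat S^{-1}(\zeta\mathbf 1-A_0e)=c/\underline\lambda$. Put $\psi:=(Ne_1+e_2-\zeta)/(Np_1+p_2)$. The three equations read
$$e_0=\zeta-U,\qquad e_1=\zeta-\tfrac12p_1-\frac{p_1\psi}N,\qquad e_2=\zeta+\tfrac14p_2-p_2\psi,$$
and they give
$$\psi=\frac{N(\zeta-p_1/2)+p_2/4}{(N+1)p_1+2p_2}.$$
As $N\to\infty$, we obtain $\psi\to\zeta/p_1-\frac12$, $e_N^a\to e^a(p)$ and $e_N^c\to e^c(p)$. On the four groups, the entries of $\hat S^{-1}(\zeta\mathbf 1-A_0e)$ are

$$1/N,\qquad\tfrac12+\psi/N,\qquad\psi-\tfrac14,\qquad-\psi.\tag{6}$$

*The predictor.* We have $\Delta x^a=r(e_N^a+O(r))$. Up to $O(r)$, the vector $y/\underline\lambda$ is given by (6) with $\zeta=0$, and is zero on the last constraint. On the third group it is $-\frac34+o(1)$. For large $N$ and small $r$, it follows that $\alpha^a\le\frac23$, $\sigma\ge\frac1{27}$, and
$$\chi\ge(\sqrt N\,\underline\lambda/2)^\nu>\underline\lambda.$$

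*The corrector.* As $r\to0$, $\mu\to\underline\lambda/m$, so $\sigma\mu$ stays away from zero, while $\Delta s_i^a\Delta\lambda_i^a=O(r)$. Hence
$$\Delta x^c=(\sigma\mu/\underline\lambda)(e_N^c+O(r)).$$
Since $c/(\underline\lambda N^4)\to(1,0,0)$, we have $c^T\Delta x^c>0$. Linearity of $f$ then gives, for small $r$,
$$\gamma_1=(1-\omega)\,|c^T\Delta x^a|/c^T\Delta x^c=O(r).$$
Now set $\zeta:=\gamma\sigma\mu/(\underline\lambda r)$. By (2),
$$\zeta=\min\Big\{(1-\omega)U,\ \frac{\tau|e^a(p)|_*}{|e^c(p)|_*},\ \frac{\tau|e^a(p)|_*}{\underline\lambda}\Big\}+o(1)=Z(p)+o(1),$$
and $\Delta x=r(e_N^a+\zeta e_N^c+O(r))$.

*The update.* By Step 5 and (6), the values of $\tilde\lambda_i^+/\underline\lambda$ and of $\Delta s_i/s_i$ on the five groups are the two vectors in (5), up to $o(1)$. For large $N$ and small $r$, we therefore have $\tilde\lambda^+<\underline\lambda\mathbf 1$ and $\bar\alpha_p\ge\frac32$. Thus $\alpha_p=1$ and $\breve\lambda_i<\underline\lambda<\chi$, so that $\lambda^+=\underline\lambda\mathbf 1$. The new point has the same form as the old one, with
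$$\frac{r^+}r=1-\frac{U-Z(p)+o(1)}{UN},\qquad p^+=\Psi(p)+o(1).$$

Recall that $Z\le9<U$ and that $\Psi(\Psi(\mathcal D))$ is a compact subset of $\operatorname{int}\mathcal D$. Fix $N$ large and then $r_0$ small. Two iterations map the set $\{p\in\mathcal D,\ 0<r<r_0,\ \lambda=\underline\lambda\mathbf 1\}$ into itself, with the new $p$ in $\operatorname{int}\mathcal D$. Each iteration multiplies $r$ by at most a fixed factor below one. Hence $x^k\to0$, a non-optimal vertex.

The iteration is continuous at these points, and the inequalities $\breve\lambda_i<\underline\lambda<\chi$ are strict. All nearby starting points $(x^0,\lambda^0)$ therefore enter the same set after two iterations. By Lemma 4 in the Appendix, the quantity tested in Step 1 stays away from zero on each such run.

Finally, $E(x,\underline\lambda\mathbf 1)$ has a positive limit as $r\to0$. After shrinking $r_0$ and the set of starting points, we have $E_k>\beta E_0$ and $s^k\le\mathbf 1$ for all $k$. Rule R with $\bar\delta\ge1$ then selects every constraint at every iteration. ∎

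## 4 Conclusion

Algorithm CR-MPC can fail on degenerate problems. With Step 8 added, it converges on every solvable, strictly feasible CQP under the original condition on the working sets, and its quadratic rate extends to non-unique primal and dual solutions.

The example uses the corrector and many repeated constraints. It does not decide whether the unmodified method can fail when $\tau=0$. We have not tested the safeguard numerically, and we claim no complexity bound.

## Appendix

Assumption 1 is in force. The letters $C$ and $c_*$ denote positive constants that may change from line to line but do not depend on the iteration or the working set. We omit the index $k$ when discussing one iteration, and write
$$\ell:=\|x^+-x\|,\qquad\Gamma:=-\nabla f(x)^T\Delta x^a=(\Delta x^a)^TM\Delta x^a>0.$$
For a fallback step we put $\gamma=0$, $\Delta x=\Delta x^a$ and $\alpha_p=\alpha_d=\alpha$. Both kinds of step then satisfy

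$$\nabla f(x)+W\Delta x^a=A^Ty,\qquad\nabla f(x)+W\Delta x=A^T\tilde\lambda^+,\tag{7}$$

and, for $i\in Q$,

$$y_i=-\lambda_iu_i,\qquad\tilde\lambda_i^+=-\lambda_i\frac{\Delta s_i}{s_i}+\frac{\gamma\sigma\mu}{s_i}-\gamma u_i\Delta\lambda_i^a.\tag{8}$$

Since $M\succeq H$, we have $f(x)-f(x+\Delta x^a)\ge\Gamma/2$. By convexity, the inequality defining $\gamma_1$ holds on all of $[0,\gamma_1]$. Convexity along $\Delta x$ then gives

$$f(x)-f(x^+)\ge\tfrac\omega2\,\alpha_p\Gamma.\tag{9}$$

**Lemma 2.** *A fallback step yields an interior point, and $v(z^+)=(1-\alpha)v(z)-\alpha\varrho R\Delta x^a$. Moreover,*
$$s_i^+\lambda_i^+=(1-\alpha)(1+\epsilon_i)\,s_i\lambda_i,$$
*where $|\epsilon_i|\le\alpha/11$ for $i\in Q$, and $\epsilon_i=\alpha u_i\in[-\frac1{11},\frac1{11}]$ for $i\notin Q$. In particular, $s_i^+\lambda_i^+\ge(1-\alpha)^{12/11}s_i\lambda_i$ for $i\in Q$.*

*Proof.* The formula for $v(z^+)$ follows from (7). Note that $0<\alpha<1$ and $\alpha\xi=(1-\alpha)/11$. For $i\in Q$, by (8), a step of length $t\le\alpha$ multiplies $s_i\lambda_i$ by
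$$(1+tu_i)(1-t(1+u_i))=1-t-t^2u_i(1+u_i).$$
The last term has modulus at most $t(1-t)/11$. So neither factor vanishes on $[0,\alpha]$, and the bound on $\epsilon_i$ follows. For $i\notin Q$, we have $\lambda_i^+=(1-\alpha)\lambda_i$ and $s_i^+=(1+\alpha u_i)s_i$. The last claim uses $(1-\alpha)^{1/11}\le1-\alpha/11$. ∎

The following result of Dikin, Stewart and Todd takes the place of linear independence.

**Lemma 3** [14, 17]. *If $T$ has full column rank, then $(T^TDT)^{-1}T^TD$ is bounded uniformly over all positive definite diagonal matrices $D$.*

Let $T_Q$ be obtained by stacking $H^{1/2}$, $R^{1/2}$ and $A_Q$. It has full column rank, and $M=T_Q^TDT_Q$ with $D=\operatorname{diag}(I,\varrho I,d_Q)$. As there are finitely many sets $Q$,

$$\|d_iM^{-1}a_i\|\le C\quad(i\in Q),\qquad\|\varrho M^{-1}R\|\le C.\tag{10}$$

**Lemma 4.** *Suppose feasible points $x^k$ converge to $x^*$, and $\liminf E(x^k,\hat\lambda^k)=0$ for some $\hat\lambda^k\ge0$. Then $x^*$ solves (P).*

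*Proof.* Along a subsequence on which the error vanishes, $\hat\lambda_i^k\to0$ for $i\notin\mathcal A(x^*)$. So $\nabla f(x^*)$ is in the closure of the cone generated by $\{a_i:i\in\mathcal A(x^*)\}$. This cone is closed. ∎

## A Proof of Theorems 1 and 3

We first show that the primal sequence converges, whether or not its limit is optimal.

**Proposition 2.** *For either algorithm and arbitrary working sets, $\{\lambda^k\}$ and $\{y^k\}$ are bounded and $\sum_k\ell_k<\infty$. Let $x^*:=\lim x^k$ and $h_k:=f(x^k)-f(x^*)$. Then $\|x^k-x^*\|\le Ch_k^{1/4}$. If $H=0$, then $\|x^k-x^*\|\le Ch_k$.*

*Proof.* For a solution $x^\circ$, we have $f(x^k)-f(x^\circ)\ge\frac12\|H^{1/2}(x^k-x^\circ)\|^2$. By (9), $H^{1/2}x^k$ and $\nabla f(x^k)$ are bounded. Since $y_i=(d_iM^{-1}a_i)^T\nabla f(x)$ for $i\in Q$, (10) bounds $y^k$. Each $\lambda_i^+$ is either at most $\lambda^{\max}$ or a convex combination of $\lambda_i$ and $y_i$, so $\lambda^k$ is bounded. For now, define $h_k:=f(x^k)-\lim_jf(x^j)>0$.

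*An upper bound on the direction.* Let $Lq:=(Hq,c^Tq)$. The function $q\mapsto\nabla f(x)^Tq$ is constant on the affine set $\{q:Lq=L\Delta x^a\}$. Since $\Delta x^a$ minimizes $\nabla f(x)^Tq+\frac12q^TMq$, it minimizes $q^TMq$ on that set. Let $q_0$ be the element of least norm in the set, and let the columns of a fixed matrix $Y$ be a basis of $\ker L$. Then
$$\Delta x^a=q_0-Y(Y^TMY)^{-1}Y^TMq_0,$$
the second term being absent if $\ker L=\{0\}$. Lemma 3, applied to $T_QY$, gives $\|\Delta x^a\|\le C\|q_0\|\le C\|L\Delta x^a\|$. Now $\|H^{1/2}\Delta x^a\|\le\Gamma^{1/2}$ and $c^T\Delta x^a=-\Gamma-x^TH\Delta x^a$. Therefore

$$\|\Delta x^a\|\le C(\Gamma+\Gamma^{1/2}),\qquad\text{and}\qquad\|\Delta x^a\|\le C\Gamma\ \text{ if }H=0.\tag{11}$$

When $H=0$, (3), (9) and (11) give $\ell_k\le C(h_k-h_{k+1})$, which proves the claims in that case.

*A lower bound on $\Gamma$.* Suppose $\Gamma\le1$, and let $I:=\{i:|y_i|>\Gamma^{1/3}\}$. Since
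$$\Gamma=(\Delta x^a)^TW\Delta x^a+\sum_is_iy_i^2/\lambda_i,$$
we have $\|W\Delta x^a\|\le C\Gamma^{1/2}$ and $s_iy_i^2\le C\Gamma$. Thus $s_i\le C\Gamma^{1/3}$ and $s_i|y_i|\le C\Gamma^{2/3}$ for $i\in I$. By (7), the pair $(x,y_I)$ satisfies the linear system
$$A_I\bar x=b_I,\qquad H\bar x+c=A_I^T\bar y$$
with residual at most $C\Gamma^{1/3}$.

There are finitely many such systems, and the residual of an inconsistent one is bounded away from zero. So there is $\bar\Gamma\in(0,1]$ such that, whenever $\Gamma\le\bar\Gamma$, the system has a solution $(\bar x,\bar y)$ within $C\Gamma^{1/3}$ of $(x,y_I)$. The point $\bar x$ minimizes $f$ on $\{x:A_Ix=b_I\}$, so $f(\bar x)$ belongs to a fixed finite set $V$. Also,
$$f(x)-f(\bar x)=y_I^Ts_I+(\bar y-y_I)^Ts_I+\tfrac12(x-\bar x)^TH(x-\bar x)=O(\Gamma^{2/3}).$$
For large $k$, $\operatorname{dist}(f(x^k),V)\ge h_k$, whether or not $\lim f(x^k)\in V$. Hence either $\Gamma_k>\bar\Gamma$ or $h_k\le C\Gamma_k^{2/3}$. In both cases $\Gamma_k\ge c_*h_k^{3/2}$.

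*Summation.* By (3), (9), (11) and concavity of $h\mapsto h^{1/4}$, for large $k$,
$$\ell_k\le C(h_k-h_{k+1})(1+\Gamma_k^{-1/2})\le C\,\frac{h_k-h_{k+1}}{h_k^{3/4}}\le C\big(h_k^{1/4}-h_{k+1}^{1/4}\big).$$
Summing completes the proof. ∎

From now on, $J:=\mathcal A(x^*)$. The slacks outside $J$ are bounded away from zero, $\Delta\lambda^a$ is bounded, and $\gamma\sigma\mu\le\tau\|\Delta x^a\|$. So (8) gives

$$|u_i|+|y_i|+|\tilde\lambda_i^+|\le C\|\Delta x^a\|\qquad(i\notin J),\tag{12}$$

and then (7) gives

$$\|\nabla f(x)-A_J^Ty_J\|+\|\nabla f(x)-A_J^T\tilde\lambda_J^+\|\le C\|\Delta x^a\|.\tag{13}$$

The next proof uses tests (a) and (b) to bound every perturbation of the dual update by the summable quantity $\ell_k$.

**Proposition 3.** *If a run of Algorithm SCR-MPC satisfies (4), then $G_k\to0$.*

*Proof.* Consider only iterations late enough that $J\subseteq Q$. On an accepted step, (3) and tests (a) and (b) give $\|\Delta x^a\|+\chi\le C\ell$, and $0\le\lambda_i^+-\breve\lambda_i\le\chi$ for $i\in Q$. On a fallback step, $\alpha\|\Delta x^a\|=\ell$. In both cases,

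$$\alpha_d\|\Delta x^a\|\le C\ell,\qquad\lambda_i^+=(1-\alpha_d)\lambda_i+\alpha_d\tilde\lambda_i^++O(\ell)\quad(i\in Q).\tag{14}$$

On a fallback step, the second relation holds for all $i$.

We claim that $\sum_k\alpha_d^k=\infty$. Otherwise, by test (a), all late steps are fallback steps, and $\sum\alpha_k<\infty$. In Lemma 2, (12) gives $|\epsilon_i|\le\min\{\frac1{11},\alpha+C\ell\}$ for every $i$. So the products $s_i^k\lambda_i^k$ are bounded away from zero. Since $s^k$ and $\lambda^k$ are bounded, all their components are bounded away from zero, and so is $\varrho_k$. Then $M^{-1}$, $\Delta x^a$, $u$ and $\xi$ are bounded. Hence $\alpha_k$ is bounded away from zero, a contradiction.

It follows, by unrolling the recursion, that any nonnegative sequence satisfying

$$t_{k+1}\le(1-\alpha_d^k)\,t_k+C\ell_k\quad\text{for all large }k\tag{15}$$

tends to zero. By (13) and (14), this applies to $t_k=\|\nabla f(x^k)-A_J^T\lambda_J^k\|$.

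Next let $P:=\max_is_i\lambda_i$ and fix $\eta>0$. For $i\in J$, eventually $s_i^+\lambda_i^+\le\eta$. For $i\in Q\setminus J$, and for all $i\notin J$ on a fallback step, (12) and (14) give $s_i^+\lambda_i^+\le(1-\alpha_d)P+C\ell$. For $i\notin Q$ on an accepted step, Step 7 gives $s_i^+\lambda_i^+\le\mu^++C\ell$, where $\mu^+\le\max_{j\in Q}s_j^+\lambda_j^+$. Altogether,
$$P^+\le\max\{\eta,(1-\alpha_d)P\}+C\ell.$$
Thus $t_k=[P_k-\eta]_+$ satisfies (15). As $\eta$ was arbitrary, $P_k\to0$. In particular $\lambda_i^k\to0$ for $i\notin J$, so $v(z^k)\to0$ and $G_k\to0$. ∎

**Proof of Theorem 1.** Claims 1 and 3 follow from Propositions 2 and 3. For claim 2, suppose $\liminf E_k>0$. Since $E$ is Lipschitz and vanishes on $\mathcal F^*$, the sequence $\{z^k\}$ is bounded away from $\mathcal F^*$. Condition CSR(i) then gives (4), so $G_k\to0$. As $\min\{s_i,\lambda_i\}\le(s_i\lambda_i)^{1/2}$, this gives $E_k\to0$, a contradiction. Hence $\liminf E_k=0$, and $x^*$ is optimal by Lemma 4. ∎

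**Proof of Theorem 3.** By Proposition 2 and Lemma 4, it suffices to show that
$$\liminf\ \min\{E_k,E(x^k,[\tilde\lambda^k]_+)\}=0.$$
Suppose not. Then $W_k\succeq c_*I$, and eventually $J\subseteq Q_k$ by CSR(i). So $\Delta x^a$ is bounded. By (12), (13) and the rank assumption, $\tilde\lambda^+$ is bounded too.

Along any subsequence with $\Delta x^a\to0$, the same relations show that $y$ and $\tilde\lambda^+$ both converge to the unique $\hat\lambda$ supported on $J$ with $A^T\hat\lambda=\nabla f(x^*)$. This vector has a negative component, since otherwise $E(x^+,[\tilde\lambda^+]_+)\to0$ along that subsequence. Consequently $\chi_k$ is bounded away from zero, and by Step 7 so is every $\lambda_i^k$. For $i\in Q$, (8) gives

$$-\frac{\Delta s_i}{s_i}\le\frac1{\lambda_i}\Big(\tilde\lambda_i^+-\gamma\,\frac{y_i(y_i-\lambda_i)}{\lambda_i}\Big),\tag{16}$$

which is bounded above. For $i\notin Q$, $\Delta s_i/s_i$ is bounded because $i\notin J$. Hence $\alpha_p$ is bounded away from zero, and $\ell_k\to0$ forces $\Delta x^a\to0$ along the whole sequence.

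We finish as in [3]. Take $i\in J$ with $\hat\lambda_i<0$. Eventually $y_i<0$ and $\tilde\lambda_i^+<0$, so $\Delta s_i>0$ by (16). Then $s_i^k$ is eventually increasing, contradicting $s_i^k\to0$. ∎

## B Proof of Theorem 2

Fix a strictly complementary solution $z^\circ$, with slack $s^\circ$. The sets $\mathcal B:=\{i:\lambda_i^\circ>0\}$ and $\mathcal N:=\{i:s_i^\circ>0\}$ partition the indices. Define
$$\varphi(z):=\min\Big\{1,\ \min_{i\in\mathcal B}\lambda_i,\ \min_{i\in\mathcal N}s_i\Big\}.$$
All points $z$ below are interior and lie in a fixed bounded set containing the iterates. Constants may depend on this set, but not on $\varphi(z)$.

As in Güler and Ye [1], monotonicity gives
$$(\lambda^\circ)^Ts+(s^\circ)^T\lambda=s^T\lambda-(x-x^\circ)^TH(x-x^\circ)+(x-x^\circ)^Tv(z)\le CG.$$
Therefore

$$\|s_{\mathcal B}\|+\|\lambda_{\mathcal N}\|\le CG,\qquad\varrho\le E/\bar E\le CG.\tag{17}$$

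We first describe a region in which both kinds of step are fast. We then show that the iterates enter it.

**Lemma 5.** *There are $c_0\in(0,1]$ and $C_0\ge1$ with the following property. Suppose $\nabla f(x)\ne0$, $\mathcal B\subseteq Q$, and*

$$G\le c_0\varphi^4,\qquad s_i\lambda_i\ge G^2\quad(i\in\mathcal B).\tag{18}$$

*(i) The quantities computed in Steps 3–7 satisfy*
$$\min\{\alpha_p,\alpha_d\}\ge1-C_0G/\varphi,\qquad\chi\le C_0G\|\Delta x^a\|,\qquad\|\Delta\lambda^a\|+\|\Delta\lambda\|\le C_0G.$$

*(ii) Let $z^+$ be the fallback point, or the point from Step 7 provided $\breve\lambda_i\le\lambda^{\max}$ on $Q$. With $G^+:=G(z^+)$,*

$$\|z^+-z\|\le C_0G,\qquad G^+\le\frac{C_0G^2}{\varphi^2},\qquad\frac{s_i^+\lambda_i^+}{G^+}\ge\frac{\varphi^2}{C_0}\,\frac{s_i\lambda_i}G\quad(i\in Q).\tag{19}$$

*If $Q\ne\emptyset$, the last inequality also holds with each product replaced by its minimum over all $m$ indices.*

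*Proof.* We decrease $c_0$ as needed, so that $G/\varphi$, $G/\varphi^2$ and $G/\varphi^3$ are small. By (17), $d_i\ge1$ on $\mathcal B$ and $d_i\le1$ on $\mathcal N$. Write $t:=\|\Delta x^a\|$.

*The predictor.* The linear system $A_{\mathcal B}\bar x=b_{\mathcal B}$, $\nabla f(\bar x)=A_{\mathcal B}^T\bar\lambda$ is consistent. By (17), its residual at $(x,\lambda_{\mathcal B})$ is $O(G)$. Choose a solution within $CG$ of $(x,\lambda_{\mathcal B})$, and put $e:=x-\bar x$. Since $d_ia_i^Te=\lambda_i$ on $\mathcal B$,
$$M(\Delta x^a+e)=q:=A_{\mathcal B}^T(\lambda_{\mathcal B}-\bar\lambda)+\varrho Re+\sum_{i\in Q\cap\mathcal N}d_ia_ia_i^Te.$$
Clearly $\|q\|\le CG$. Applying (10) to each term, with $d_i\ge1$ on $\mathcal B$, also gives $\|M^{-1}q\|\le CG$. Thus $t\le CG$. For $i\in\mathcal B$,
$$\Delta\lambda_i^a=-d_ia_i^T(\Delta x^a+e)=-(d_iM^{-1}a_i)^Tq=O(G).$$
As $\Delta\lambda_i^a=-\lambda_i(1+u_i)$ on $Q$, we obtain

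$$|1+u_i|\le CG/\varphi\quad(i\in\mathcal B),\qquad|u_i|\le Ct/\varphi\quad(i\in\mathcal N).\tag{20}$$

It follows that $\|\Delta\lambda^a\|\le CG$, and that $s_i\le2|\Delta s_i^a|\le Ct$ on $\mathcal B$. Also $y_{\mathcal B}>0$ and $\|y_{\mathcal N}\|\le Ct$, so $\chi\le Ct^\nu\le CtG$.

*The fallback step.* By (20), $\xi\le CG/\varphi$. So $\alpha\ge\frac12$ and $t\le11\alpha\xi=1-\alpha\le CG/\varphi$. Lemma 2 and (17) give
$$G^+\le2(1-\alpha)G+CGt\le C(1-\alpha)G,\qquad s_i^+\lambda_i^+\ge\tfrac12(1-\alpha)s_i\lambda_i\quad\text{for all }i.$$
This proves (ii) for the fallback step. The rest of the proof concerns Steps 4–7.

*The corrector.* By (20), $1-\alpha^a\le CG/\varphi$. Since $\mu\le G$, we get $\sigma\mu\le CG^4/\varphi^3\le CG^3$. If $\mathcal B\ne\emptyset$, then (18) gives $G^2\le Cs_i\le Ct$ for $i\in\mathcal B$. If $\mathcal B=\emptyset$, then $1-\alpha^a\le Ct/\varphi$, so $\sigma\le CtG^2/\varphi^3\le Ct$. In either case,

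$$\sigma\mu\le C\min\{G^3,tG\}.\tag{21}$$

Every slack is at least $G^2/C$, so $g_i=\sigma\mu/s_i-u_i\Delta\lambda_i^a=O(G)$ on $Q$. By (10),
$$d_ia_i^T\Delta x^c=(d_iM^{-1}a_i)^TA_Q^Tg=O(G)\qquad(i\in Q).$$
Hence $\|\Delta\lambda\|\le CG$. Using also (3), (8) and (20), we find
$$\frac{\Delta s_i}{s_i}=-1+O(G/\varphi)\quad(i\in\mathcal B),\qquad\frac{\Delta s_i}{s_i}=O(t/\varphi)\quad(i\in\mathcal N),$$
$$\tilde\lambda_i^+=\gamma\sigma\mu/s_i+O(\lambda_it/\varphi)\quad(i\in Q\cap\mathcal N).$$
In the last relation the first term is nonnegative. On $\mathcal B$ we have $|\Delta\lambda_i|\le\lambda_i/2$. Step 6 therefore gives

$$1-\alpha_p\le CG/\varphi,\qquad1-\alpha_d\le Ct/\varphi.\tag{22}$$

This completes (i).

*Upper bounds at the new point.* By the last three displays and (21),
$$s_i^+\le Cs_iG/\varphi\le CtG/\varphi\quad(i\in\mathcal B),\qquad\breve\lambda_i\le CtG/\varphi\quad(i\in Q\cap\mathcal N).$$
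Also $0\le\lambda_i^+-\breve\lambda_i\le\chi\le CtG$ on $Q$. Thus $\mu^+\le CtG/\varphi$. Since $s_i^+\ge s_i/2\ge\varphi/2$ on $\mathcal N$, both $\breve\lambda_i$ and $\lambda_i^+$ are at most $CtG/\varphi^2$ for $i\notin Q$. By (7),
$$\nabla f(x^+)-A_Q^T\breve\lambda_Q=(1-\alpha_d)\big(\nabla f(x)-A_Q^T\lambda_Q\big)+(\alpha_p-\alpha_d)H\Delta x-\alpha_d\varrho R\Delta x.$$
By (17) and (22), this vector is $O(tG/\varphi)$. Collecting these bounds gives

$$G^+\le CtG/\varphi^2,\qquad\|z^+-z\|\le CG.\tag{23}$$

*Lower bounds at the new point.* We have $s^+\ge(1-\alpha_p/\bar\alpha_p)s$. The factor is at least $\frac12$ if $\bar\alpha_p\ge2$, and at least $\min\{1-\varkappa,\|\Delta x\|/2\}$ otherwise. Hence $s^+\ge c_*t\,s$. In the same way, $\lambda_Q^+\ge\breve\lambda_Q\ge c_*t\,\lambda_Q$. Moreover, $\lambda_i^+\ge\lambda_i/2$ on $\mathcal B$ and $s_i^+\ge s_i/2$ on $\mathcal N$. Thus $s_i^+\lambda_i^+\ge c_*t\,s_i\lambda_i$ on $Q$. Together with (23) and $t\le CG$, this proves (19).

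For $i\notin Q$, we have $\breve\lambda_i\le\lambda^{\max}$ when $c_0$ is small, so $s_i^+\lambda_i^+\ge\mu^+$. If $Q\ne\emptyset$, this is at least $\min_{j\in Q}s_j^+\lambda_j^+$, which proves the last assertion. ∎

**Lemma 6.** *Under the hypotheses of Theorem 2, $\mathcal B\subseteq Q_k$ for all large $k$. Along some subsequence, $G_k/\varphi(z^k)^4\to0$ and $s_i^k\lambda_i^k\ge G_k^2$ for all $i\in\mathcal B$.*

*Proof.* Proposition 3 gives $G_k\to0$. By (17), $\mathcal B\subseteq J$, and the first claim follows from (4). We next show that, for infinitely many $k$,

$$s_i^k\lambda_i^k\ge c_*G_k^{6/5}\qquad(i\in J).\tag{24}$$

If infinitely many steps are accepted, this follows from test (c). Otherwise, from some index $k_1$ on, every step is a fallback step with $J\subseteq Q$. Let $\pi_k:=\prod_{j=k_1}^{k-1}(1-\alpha_j)$. By Lemma 2, $s_i^k\lambda_i^k\ge c_*\pi_k^{12/11}$ for $i\in J$. By Lemma 2, (12) and (17),
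$$G^+\le\big[(1-\alpha)(1+\alpha/11)+C\ell\big]G.$$
Using $(1-\alpha)^{1/11}\le1-\alpha/11$, we get
$$\frac{G^+}{(1-\alpha)^{10/11}G}\le1-\frac{\alpha^2}{121}+\frac{C\ell}{(1-\alpha)^{10/11}}.$$
If $\alpha\le\frac12$, the right side is at most $1+C\ell$. If $\alpha>\frac12$, we use $1-\alpha=11\alpha\xi\ge\ell$ to bound it by $1-\frac1{484}+C\ell^{1/11}$, which is at most $1$ for large $k$. Since $\sum\ell_k<\infty$, it follows that $G_k\le C\pi_k^{10/11}$. This proves (24).

At the indices where (24) holds, (17) gives $\lambda_i^k\ge c_*G_k^{1/5}$ on $\mathcal B$ and $s_i^k\ge c_*G_k^{1/5}$ on $\mathcal N\cap J$. The slacks outside $J$ are bounded away from zero. So $\varphi(z^k)\ge c_*G_k^{1/5}$, and $G_k/\varphi(z^k)^4\le CG_k^{1/5}\to0$. Finally, $c_*G_k^{6/5}\ge G_k^2$ for large $k$. ∎

**Proof of Theorem 2.** Choose a late index $k_0$ in the subsequence of Lemma 6, and put $\varphi_0:=\varphi(z^{k_0})$. The ratio $G_{k_0}/\varphi_0^4$ can be made as small as we wish. We claim that, for all $k\ge k_0$,

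$$\varphi(z^k)\ge\varphi_0/2,\qquad G_k\le2^{k_0-k}G_{k_0},\qquad s_i^k\lambda_i^k\ge G_k^2\quad(i\in\mathcal B).\tag{25}$$

Suppose this holds up to $k$. Then $G\le\min\{c_0,(2C_0^2)^{-1}\}\varphi^4$ at each of these iterates, so (19) holds for whichever step is taken. It gives $G_{k+1}\le G_k/2$ and, for $i\in\mathcal B$,
$$\frac{s_i^{k+1}\lambda_i^{k+1}}{G_{k+1}^2}\ge\frac{\varphi(z^k)^4}{C_0^2G_k}\cdot\frac{s_i^k\lambda_i^k}{G_k^2}\ge1.$$
It also gives $\|z^{k+1}-z^{k_0}\|\le2C_0G_{k_0}$. Since $\varphi$ is Lipschitz and $G_{k_0}/\varphi_0$ is small, $\varphi(z^{k+1})\ge\varphi_0/2$. This proves (25).

Thus $z^k$ converges to a point $z^*$ with $G(z^*)=0$ and $\varphi(z^*)>0$, that is, to a strictly complementary solution. Lemma 5(i) gives $\tilde\lambda^k\to\lambda^*$. Summing the first bound in (19) gives $\|z^k-z^*\|\le2C_0G_k$. Since $G$ is Lipschitz on bounded sets, $G_k\le C\|z^k-z^*\|$. Therefore
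$$\|z^{k+1}-z^*\|\le2C_0G_{k+1}\le\frac{8C_0^2}{\varphi_0^2}\,G_k^2\le\frac{C}{\varphi_0^2}\,\|z^k-z^*\|^2.$$

Finally, suppose $J\ne\emptyset$ and $\|\lambda^*\|_\infty<\lambda^{\max}$. By Lemma 5(i), tests (a) and (b) hold for all large $k$. Since $Q_k\supseteq J$ is nonempty, the last assertion of Lemma 5 gives
$$\frac{\min_is_i^k\lambda_i^k}{G_k}\ge c_*\Big(\frac{\varphi_0^2}{4C_0}\Big)^{k-k_0}.$$
As $G_k\to0$ quadratically, the right side eventually exceeds $G_k^{1/5}$. So test (c) holds as well, and all late steps are accepted. ∎
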